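\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ft}{f_\theta}

\title{Transporting the ODE Error: A Short Proof of the\\
Error Bounds for Solution Flow Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solution Flow Models (SoFlow) learn the solution function of a velocity ordinary
differential equation (ODE) by making the residual of a transport equation small.
Their main theoretical guarantee is that a residual of size $\delta$ gives an
$O(\delta)$ error in the solution function and an $O(\sqrt\delta)$ error in the
ODE itself. We give a short proof of both bounds with the original constants.
The ODE error satisfies a transport equation of its own, so one integration along
a trajectory and one Taylor estimate are enough. The original proof uses its
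hypotheses beyond the range of times on which they are stated, and we show that
on the stated range the explicit ODE bound can fail near the data endpoint.
We prove it on the range that the original proof uses, and on the stated range
away from that endpoint. A logarithmic correction then gives the
$O(\sqrt\delta)$ rate up to the endpoint.
\end{abstract}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Quantity at $(X(l),l,s)$ & Value at $l=s$ & Derivative in $l$\\
\midrule
Solution error $\ft-f$ & $0$ & $R$\\
ODE error $W=\partial_3\ft-v(\ft,s)$ & $-R$ & $\partial_3R-\partial_1v(\ft,s)\,R$\\
\bottomrule
\end{tabular}
\caption{\textbf{Overview of the proof.} Along a trajectory $X$ of the velocity
field $v$, the residual $R$ of the model $\ft$ supplies the initial value and the
derivative of both errors.}
\end{table}

\section{Introduction}

Flow Matching \citep{lipman} generates a sample by solving an ODE, at the cost of
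many network evaluations. One-step methods learn the solution function of this
ODE instead \citep{song,boffi24,geng}. In SoFlow \citep{luo}, a model
$\ft(x,t,s)$ moves a state $x$ from time $t$ to time $s\le t$. It is trained to be
nearly constant when its input $(x,t)$ moves along a trajectory.

\citet[Section~4.1 and Appendix~E]{luo} justify this objective with three
statements. A model with zero residual is the true solution function. A model
with residual at most $\delta$ is within $(t-s)\delta$ of it. Such a model also
solves the ODE in the variable $s$, up to an explicit error of order
$\sqrt\delta$. The last statement takes most of the work. Its proof represents
the solution error as an integral and differentiates that integral in both its
limit and its integrand. It then compares the result with the true solution and
bounds the pieces using the second statement and an interpolation lemma.

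We apply the chain rule to the ODE error itself. Its derivative along a
trajectory is linear in the residual, and its initial value is minus the
residual. All three statements then follow from the one short argument in
Section~\ref{sec:proof}.

The third statement also needs a correction. Its hypotheses are stated for
$s\le t$, but its original proof uses them for $s>t$. Our theorem covers both
readings. On the smaller range, the explicit bound holds unless $s$ is within
$O(\sqrt\delta)$ of zero, where it can be false (Section~\ref{sec:counter}).
Section~\ref{sec:endpoint} gives the bound that holds there.

\section{Related Work}

\paragraph{Error Bounds for Flow Maps.}
Accumulating a consistency error along a trajectory is a standard argument.
\citet{song} use it in discrete time. \citet{boffi24,boffi25} bound the
Wasserstein error of a flow map by its Eulerian and Lagrangian losses, whose
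residuals are the $R$ and $W$ of this paper. Integral formulas for the solution
error also appear in \citet[Theorem~3]{zhang} and \citet[Theorem~E.5]{li}, and
\citet{shen} and \citet{nath} study training dynamics through transport
equations. Part~(i) of our theorem is this known argument. The only earlier bound
on $W$ in terms of $R$ that we know is that of \citet{luo}.

\paragraph{Classical Tools.}
Differentiating a transport equation to obtain an equation for a derived quantity
is a standard PDE technique. Our contribution is to apply it to $W$. The initial
value of $W$ comes from the calculation behind the tangent condition of
\citet{boffi25} and the Flow Matching loss of \citet[Section~4.2]{luo}. The
Taylor estimate is due to \citet{landau}; see \citet{chui} for bounded intervals.
The lemma of \citet{luo} is its half-line case. We prove the form that we need.

\section{Preliminary: Solution Flow Models}

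Let $v:\R^n\times[0,1]\to\R^n$ be a velocity field. Its solution function is
$f(x,t,s)=X(s)$, where $X'(l)=v(X(l),l)$ and $X(t)=x$. A model is a $C^1$ map
$\ft(x,t,s)\in\R^n$ with $\ft(x,t,t)=x$. We write $\partial_i$ for the derivative
in the $i$th argument and $\|\cdot\|$ for the Euclidean or operator norm. The
\emph{residual} and the \emph{ODE error} are
\begin{align}
R(x,t,s)&=\partial_1\ft(x,t,s)\,v(x,t)+\partial_2\ft(x,t,s),\\
W(x,t,s)&=\partial_3\ft(x,t,s)-v(\ft(x,t,s),s).
\end{align}

The training loss involves the difference
$\Delta=\ft(x,t,s)-\ft(x+(l-t)v(x,t),l,s)$. \citet{luo} suppose that
$\|\Delta\|\le e_{\max}(t-l)$ at $l=t-r(t-s)$, where $r\in(0,1]$ is a schedule
value. They also use a uniform Taylor constant $H$ (see
Appendix~\ref{app:H}):
\begin{equation}\label{eq:H}
\|\Delta-(t-l)R(x,t,s)\|\le H(t-l)^2,\qquad 0\le s\le l<t\le1.
\end{equation}
The triangle inequality gives
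\begin{equation}\label{eq:loss}
\|R(x,t,s)\|\le e_{\max}+Hr(t-s),
\end{equation}
where the case $s=t$ follows by continuity. Thus the loss bounds the residual by
$\delta=e_{\max}+Hr$ for $0\le s\le t\le1$.

\section{Error Bounds by Transport}

\subsection{Formulations}

To keep track of the range of target times, we fix $T\in[0,\infty]$ and let the
model be defined on
\[
\Omega_T=\{(x,t,s):\ x\in\R^n,\ 0\le t\le1,\ 0\le s\le t+T\}.
\]
We use the three assumptions of \citet{luo}, who state them for $T=0$.
\begin{enumerate}
\item[(A1)] $v$ is $C^1$ and $L_v$-Lipschitz in $x$.
\item[(A2)] $\|R\|\le\delta$ on $\Omega_T$.
\item[(A3)] $\partial_3R$ exists, is continuous, and is $L$-Lipschitz in $s$ on
$\Omega_T$.
\end{enumerate}

\paragraph{Theorem.}
{\itshape Assume (A1) and (A2), and let $x\in\R^n$ and $0\le s\le t\le1$.
\begin{enumerate}
\item[(i)] We have $\|\ft(x,t,s)-f(x,t,s)\|\le(t-s)\delta$. In particular,
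$R=0$ implies $\ft=f$.
\item[(ii)] Assume also (A3), with $\delta,L>0$, and put $h=2\sqrt{\delta/L}$.
If $s+T\ge h$, then
\begin{equation}\label{eq:main}
\|W(x,t,s)\|\le B:=\delta+L_v(t-s)\delta+2(t-s)\sqrt{L\delta}.
\end{equation}
\end{enumerate}}

These are the bounds of \citet{luo}, with the same constants. Their proof
evaluates $R(\cdot,l,s+h)$ for every $l\in[s,t]$, so it requires (A2) and (A3)
with $T=h$. In that case the condition $s+T\ge h$ is automatic. For $T=0$, the
theorem still gives \eqref{eq:main} whenever $s\ge h$.

Taking $\delta,L>0$ loses nothing. If $\delta=0$, then $W=0$ by~(i). If $L=0$
and $T=\infty$, we let $L\downarrow0$ in \eqref{eq:main}.

\subsection{Proof of the Theorem}\label{sec:proof}

Let $X$ be the trajectory with $X(t)=x$. We evaluate $\ft$, $R$ and $W$ at
$(X(l),l,s)$ for $l\in[s,t]$. At $l=t$, this is the point $(x,t,s)$.

\paragraph{Transport.}
The chain rule and the symmetry of mixed partial derivatives\footnote{This is
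immediate for the $C^2$ models of \citet{luo}. Appendix~\ref{app:schwarz} checks
that (A3) is enough.} give
\begin{equation}\label{eq:transport}
\frac{d}{dl}\ft=R,\qquad
\frac{d}{dl}W=\partial_3R-\partial_1v(\ft,s)\,R.
\end{equation}
At $l=s$ we have $\ft=X(s)=f(x,t,s)$, so integrating the first equation
proves~(i). Differentiating $\ft(X(l),l,l)=X(l)$ gives $R+\partial_3\ft=v$ when
the two times agree. Hence $W=-R$ at $l=s$, and integrating the second equation
gives
\begin{equation}\label{eq:int}
\|W(x,t,s)\|\le\delta+\int_s^t\big(L_v\delta+\|\partial_3R\|\big)\,dl.
\end{equation}

\paragraph{Taylor Estimate.}
The function $g=R(X(l),l,\cdot)$ is defined on $[0,l+T]$. Since $l+T\ge h$, this
domain contains an interval $[a,a+h]$ that contains $s$. By (A2) and (A3),
\begin{equation}\label{eq:taylor}
h\|g'(s)\|
=\Big\|g(a+h)-g(a)-\int_a^{a+h}\big(g'(\sigma)-g'(s)\big)\,d\sigma\Big\|
\le2\delta+\frac{Lh^2}{2}.
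\end{equation}
Thus $\|\partial_3R\|\le2\delta/h+Lh/2=2\sqrt{L\delta}$, and \eqref{eq:int}
proves~(ii).\hfill$\square$

\medskip
The proof of (i) uses $R$ only at times $(l,s)$ with $l\le t$. By
\eqref{eq:loss}, part~(i) therefore also holds with $\delta=e_{\max}+Hr(t-s)$.
In~(ii), as in the original proof, $\delta$ is a uniform bound.

\subsection{Targets Near the Data Endpoint}\label{sec:endpoint}

It remains to treat $T=0$ and $s<h$, where \eqref{eq:main} can fail. We use the
same proof with a shorter interval. The additional hypotheses in the second bound
below are among the standing assumptions of \citet[Appendix~E]{luo}.

\paragraph{Proposition.}
{\itshape Assume (A1)--(A3) with $T=0$ and $\delta,L>0$. For $0<s\le t\le1$,
\begin{equation}\label{eq:log}
\|W(x,t,s)\|\le B+2\delta\log(t/s).
\end{equation}
Suppose also that $\ft$ is $C^2$, that $\|\partial_3^2\ft\|\le M$, and that
\eqref{eq:H} holds. Put $K=H+M/2+L$ and $\log^+=\max(\log,0)$. Then for all
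$0\le s\le t\le1$,
\begin{equation}\label{eq:rate}
\|W(x,t,s)\|\le B+2\delta\Big(1+\log^+\frac{K}{2\delta}\Big).
\end{equation}
For fixed $L_v,L,H,M$, this is $O(\sqrt\delta)$ as $\delta\to0$, uniformly in
$x,t,s$.}

\paragraph{Proof.}
Inequality \eqref{eq:int} did not use the condition $s+T\ge h$. For $l\ge h$, the
Taylor estimate applies unchanged. For $0<l<h$, we apply it to the interval
$[0,l]$ and obtain $\|\partial_3R\|\le2\delta/l+Ll/2$. In both cases,
\[
\|\partial_3R(X(l),l,s)\|\le2\sqrt{L\delta}+2\delta/l,
\]
and \eqref{eq:int} gives \eqref{eq:log}.

For \eqref{eq:rate}, let $Q$ be the second derivative of $\ft$ at $(x,t,t)$, and
put $\xi=(v(x,t),1,0)$ and $\eta=(0,0,1)$. Letting $l\uparrow t$ in \eqref{eq:H},
and passing to $s=t$ by continuity, gives $\|Q(\xi,\xi)\|\le2H$. Since
$\ft(x,t,t)=x$ is linear, $Q(\xi+\eta,\xi+\eta)=0$. Hence
\[
\|\partial_3R(x,t,t)\|=\|Q(\xi,\eta)\|
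=\tfrac12\|Q(\xi,\xi)+Q(\eta,\eta)\|\le H+M/2,
\]
and (A3) gives $\|\partial_3R\|\le K$ on $\Omega_0$. We may therefore replace
$2\delta/l$ above by $\min(K,2\delta/l)$. Its integral over $(0,1)$ is at most
$2\delta(1+\log^+(K/2\delta))$.\hfill$\square$

\section{Examples and Comparison}

\subsection{The Constants Are Attained}

Take $n=1$, $T=\infty$, $v(x,t)=L_vx$, and
\[
\ft(x,t,s)=xe^{L_v(s-t)}+(t-s)g(s),\qquad
g(s)=\delta-\tfrac L2\max(h-s,0)^2.
\]
Then $R=g(s)$ satisfies (A2) and (A3), and $W=-g+(t-s)(g'-L_vg)$. Since
$g(0)=-\delta$ and $g'(0)=2\sqrt{L\delta}$, both parts of the theorem are
equalities at $s=0$.

\subsection{The Range of Target Times Matters}\label{sec:counter}

Take $n=1$, $T=0$, $\varepsilon>0$, and
\[
v(x,t)=\delta+2\delta\log(t+\varepsilon),\qquad
\ft(x,t,s)=x+2\delta(s-t)\log(t+\varepsilon).
\]
Both functions are smooth with bounded second derivatives, and
\[
R=\delta-2\delta\,\frac{t-s}{t+\varepsilon}\in[-\delta,\delta],\qquad
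W=2\delta\log\frac{t+\varepsilon}{s+\varepsilon}-\delta.
\]
As $R$ is affine in $s$, (A1)--(A3) hold with $L_v=L=0$, so \eqref{eq:main} would
give $|W|\le\delta$. However, $\varepsilon=1/2$ gives
$W(x,1,0)=(2\log3-1)\delta>\delta$. Moreover, $W(x,1,0)\to\infty$ as
$\varepsilon\to0$. Thus for $T=0$, no bound depending only on $\delta,L,L_v$
holds at $s=0$. Letting $\varepsilon\to0$ and then $s\to0$ also shows that the
coefficient $2$ in \eqref{eq:log} cannot be lowered.

The example satisfies the original hypothesis on the loss as well. Indeed,
\[
\Delta=(t-l)\delta-2\delta(l-s)\log\frac{t+\varepsilon}{l+\varepsilon},
\]
and $\log(1+u)\le u$ gives $|\Delta|\le\delta(t-l)$ for every $l\in[s,t]$. We may
take $e_{\max}=\delta$ and $r$ as small as we wish.

\subsection{Comparison with the Original Proof}

\paragraph{Steps Removed.}
Equation~\eqref{eq:transport} replaces the differentiation of the integral
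formula, the comparison with $\partial_3f$, and the separate estimate of
$v(f,s)-v(\ft,s)$. The ODE bound no longer depends on the solution bound. The
exact case $R=0$ needs no argument of its own.

\paragraph{Steps Kept.}
Both proofs follow a trajectory and use Landau's estimate, which here is the
single line \eqref{eq:taylor}. Every proof of~(ii) also proves that estimate.
To see this, let $g:[0,\infty)\to\R^n$ be bounded by $\delta$ with an
$L$-Lipschitz derivative. Applying~(ii) with $v=0$ and
$\ft=x+(t-s)g(\lambda s)$ at $(t,s)=(1,0)$ gives
\[
\|\lambda g'(0)-g(0)\|\le\delta+2\lambda\sqrt{L\delta}.
\]
Dividing by $\lambda$ and letting $\lambda\to\infty$ yields Landau's inequality
$\|g'(0)\|\le2\sqrt{L\delta}$.

\section{Conclusion}

The solution error and the ODE error of a Solution Flow Model are transported
along the same trajectories, with sources given by the residual. This yields the
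bounds of \citet{luo} by one integration and one Taylor estimate. If the residual
is controlled only for $s\le t$, the explicit ODE bound needs a logarithmic
correction near $s=0$, and the $O(\sqrt\delta)$ rate still holds under the
original smoothness assumptions.

\begin{thebibliography}{99}

\bibitem[Boffi et~al.(2024)]{boffi24}
N.~M. Boffi, M.~S. Albergo, and E.~Vanden-Eijnden.
Flow map matching with stochastic interpolants: A mathematical framework for
consistency models. arXiv:2406.07507, 2024.

\bibitem[Boffi et~al.(2025)]{boffi25}
N.~M. Boffi, M.~S. Albergo, and E.~Vanden-Eijnden.
How to build a consistency model: Learning flow maps via self-distillation.
arXiv:2505.18825, 2025.

\bibitem[Chui and Smith(1975)]{chui}
C.~K. Chui and P.~W. Smith.
A note on Landau's problem for bounded intervals.
\emph{Amer. Math. Monthly}, 82:927--929, 1975.

\bibitem[Geng et~al.(2025)]{geng}
Z.~Geng, M.~Deng, X.~Bai, J.~Z. Kolter, and K.~He.
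Mean flows for one-step generative modeling. arXiv:2505.13447, 2025.

\bibitem[Landau(1913)]{landau}
E.~Landau.
Einige Ungleichungen f\"ur zweimal differentiierbare Funktionen.
\emph{Proc. London Math. Soc.}, 13:43--49, 1913.

\bibitem[Li et~al.(2026)]{li}
Z.~Li, C.~Wan, and B.~Zhu.
FlowMap-OPD: On-policy distillation for few-step flow-map generators.
arXiv:2609.37851, 2026.

\bibitem[Lipman et~al.(2023)]{lipman}
Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le.
Flow matching for generative modeling. In \emph{ICLR}, 2023.

\bibitem[Luo et~al.(2025)]{luo}
T.~Luo, H.~Yuan, and Z.~Liu.
SoFlow: Solution flow models for one-step generative modeling.
arXiv:2512.15657, 2025.

\bibitem[Nath et~al.(2026)]{nath}
I.~Nath, T.~Stanic, A.~J. Bose, G.~Gidel, and Q.~Bertrand.
On the stability and convergence of flow map training. arXiv:2610.20674, 2026.

\bibitem[Rudin(1976)]{rudin}
W.~Rudin. \emph{Principles of Mathematical Analysis}. McGraw-Hill, third
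edition, 1976.

\bibitem[Shen et~al.(2026)]{shen}
M.~W. Shen, M.~Goldstein, Z.~Wang, A.~Puli, and R.~Ranganath.
How I learned to stop worrying and love StopGrads: Stationarity, convergence, and
a case study on flow map learning. arXiv:2609.16222, 2026.

\bibitem[Song et~al.(2023)]{song}
Y.~Song, P.~Dhariwal, M.~Chen, and I.~Sutskever.
Consistency models. In \emph{ICML}, 2023.

\bibitem[Zhang et~al.(2026)]{zhang}
T.~Zhang, C.~Liu, J.~Chen, C.-L. Guo, C.~Li, M.-M. Cheng, B.~Li, and P.-T. Jiang.
FlowConsist: Make your flow consistent with real trajectory.
arXiv:2602.06346, 2026.

\end{thebibliography}

\appendix
\section*{\LARGE Appendix}

\section{Mixed Partial Derivatives}\label{app:schwarz}

Schwarz's theorem \citep[Theorem~9.41]{rudin} states that if $\partial_lu$,
$\partial_su$ and $\partial_s\partial_lu$ exist on an open set and the last is
continuous, then $\partial_l\partial_su$ exists and equals
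$\partial_s\partial_lu$. We apply it to each coordinate of
$u(l,s)=\ft(X(l),l,s)$ on $0<s<l<t$. Here $\partial_lu=R$, so (A3) supplies the
hypothesis. This gives \eqref{eq:transport} and \eqref{eq:int} for $s>0$. Both
sides of \eqref{eq:int} are continuous in $s$, so it also holds at $s=0$.

\section{The Taylor Constant}\label{app:H}

\citet{luo} deduce \eqref{eq:H} from bounded second derivatives. This is valid
when $v$ is bounded, but in general \eqref{eq:H} has to be assumed. For example,
take $v(x)=(x_2,0,\sin x_1)$ on $\R^3$ and $\ft=x+(s-t)v(x)$. All second
derivatives are bounded, and $\|\Delta\|\le2(l-s)\le(2/r)(t-l)$ at
$l=t-r(t-s)$. Yet $R=(s-t)(0,0,x_2\cos x_1)$ is unbounded, so \eqref{eq:loss}
fails for every finite $H$. The theorem of Section~4.1 assumes (A2) directly and
does not use $H$.

\end{document}
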